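# Only the Variance of the Optimal Action Matters: Linear Bandits with Parameter Noise on Convex Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with parameter noise, action $a$ earns $a^\top\theta_t$ for i.i.d. vectors $\theta_t\in\mathbb R^d$, so every action has its own reward variance $\sigma^2(a)$. Existing regret bounds for general action sets depend on the largest variance, or on the variances of the actions the algorithm happens to play. We show that on convex action sets the variance of the optimal action suffices, with no knowledge of the covariance.

For adversarially changing convex sets with optimal actions $a_t^\star$, we obtain regret $\widetilde O\big(d\sqrt{\sum_t\sigma^2(a^\star_t)}+d^3\big)$. For a fixed polytope with $K$ vertices, we show that the minimax regret is $\sigma(a^\star)\sqrt{dT}+\sqrt{d\min\{K,d^2\}}$, up to factors polylogarithmic in $K$ and $T$. The second term falls to $d$ when the covariance is known, so not knowing it has a polynomial cost. Guarantees of this kind are impossible on every finite action set of rank at least two. They are also impossible on an interval when the noise scales as $a^\alpha$, for any $\alpha\in[1/2,1)$.

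## 1 Introduction

Many decisions modeled by linear bandits are divisible. An investor chooses a portfolio, and an advertiser splits a budget between channels. The feasible decisions form a convex set, and some are much noisier than others.

In the classical *additive noise* model, the reward of action $a_t$ is $a_t^\top\theta^\star+\eta_t$, and regret $\widetilde O(d\sqrt T)$ is attainable (Abbasi-Yadkori et al., 2011). In the *parameter noise* model (Lattimore and Szepesvári, 2020, Chapter 29), the reward is $a_t^\top\theta_t$, where the $\theta_t$ are i.i.d. with mean $\theta^\star$ and covariance $\Sigma$. Action $a$ then has variance $\sigma^2(a)=a^\top\Sigma a$.

Which of these variances should govern the regret? Variance-aware algorithms guarantee $\widetilde O\big(d\sqrt{\sum_t\sigma^2(a_t)}+d\big)$ (Zhao et al., 2023). Ezer, Peled-Cohen and Mansour (2026) point out that this bound depends on the algorithm's own choices. They give a bound that depends only on the instance, through $\sigma_{\max}=\max_a\sigma(a)$. However, a single noisy action makes $\sigma_{\max}$ large, even if the optimal action is riskless. We ask whether the learner can pay only for the noise that the optimal action itself carries.

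A small example suggests that it cannot. Let action $b$ always pay $0$, and let action $v$ pay $\pm1$ with a mean of order $\pm T^{-1/2}$. Learning the sign takes order $T$ plays of $v$. When the sign is negative, these plays cost $\sqrt T$, although the optimal action has no variance.

Convexity removes this obstacle. Suppose that $0<\sigma(b)\le\sigma(v)$, and play $(1-\gamma)b+\gamma v$ with $\gamma=\sigma(b)/\sigma(v)$. The realized reward is linear in the action, so the signal and the noise contributed by $v$ both shrink by $\gamma$. Together with a play of $b$, this *diluted* action is as informative as $v$ up to a constant factor. Its cost relative to $b$ is smaller by the factor $\gamma$.

To use this observation, the learner needs an *anchor* $b$ that is nearly optimal and no noisier than the optimal action. We show how to find one when neither $\theta^\star$ nor $\Sigma$ is known, even if an adversary changes the action set in every round.

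### Our Contributions

Write $\sigma_\star=\sigma(a^\star)$ and $D=\min\{K,d^2\}$. Table 1 summarizes the results.

1. For adaptively chosen convex action sets and unknown covariance, Algorithm 1 has regret $\widetilde O\big(d\sqrt{\sum_t\sigma^2(a_t^\star)}+d^3\big)$. The bound holds against all comparator sequences simultaneously, each with its own variances (Theorem 3.1).
2. For a fixed polytope with $K$ vertices, Algorithm 2 has regret $\widetilde O(\sigma_\star\sqrt{dT\log K}+\sqrt{dD}\log K)$ (Theorem 3.6).
3. Both terms of the polytope bound are necessary up to polylogarithmic factors in $K$ and $T$ (Theorems 4.1 and 4.2). For $K=d^2$ and $\sigma_\star=0$, the optimal regret is $\widetilde\Theta(d^{3/2})$, against $\widetilde O(d)$ with known covariance.
4. Neither convexity nor the linear scaling of the noise can be dropped (Theorems 4.4 and 4.5).

**Table 1.** Upper and lower bounds.

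| Result | Regret | Action set | Covariance |
|---|---|---|---|
| Zhao et al. (2023) | $\widetilde O(d\sqrt{\sum_t\sigma^2(a_t)}+d)$ | Changing | Unknown |
| Ezer et al. (2026) | $\widetilde O(\sigma_{\max}\sqrt{dT\log K}+d^2)$ | Fixed, finite | Unknown |
| Theorem 3.1 | $\widetilde O(d\sqrt{\sum_t\sigma^2(a_t^\star)}+d^3)$ | Changing, convex | Unknown |
| Theorem 3.6 | $\widetilde O(\sigma_\star\sqrt{dT\log K}+\sqrt{dD}\log K)$ | Fixed polytope | Unknown |
| Theorem 3.6 | $\widetilde O(\sigma_\star\sqrt{dT\log K}+d\log K)$ | Fixed polytope | Known |
| Theorems 4.1, 4.2 | $\widetilde\Omega(\sigma_\star\sqrt{dT}+\sqrt{dD})$ | Fixed polytope | Unknown |

### 1.1 Previous Work

**Parameter noise.** The closest work is Ezer et al. (2026). For general sets, we replace their $\sigma_{\max}$ by $\sigma_\star$ whenever mixtures of two actions can be played. They also prove a rate of $\sqrt{dT\sigma_q^2}$ on $\ell_p$ balls with $p\le2$, where $\sigma_q^2=(\sum_i\Sigma_{ii}^{q/2})^{2/q}$ and $q$ is the dual exponent. That rate uses the curvature of the ball and is incomparable with ours.

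**Variance-dependent bounds.** Zhou et al. (2021), Zhou and Gu (2022) and Zhao et al. (2023) bound the regret by the variances of the played actions. Our estimators borrow two ideas from the first two papers: a second regression for the variance, and weights that grow with the uncertainty. Zhao et al. (2026) go below the total variance for best-arm identification on a fixed set. Bhat et al. (2026) compete with the least noisy of several data sources, where the source is chosen separately from the arm.

**The variance of the optimal action.** With full information, such bounds come from penalizing the standard deviation (Maurer and Pontil, 2009). They need no tuning even against an adversary (Chen et al., 2021). For multi-armed bandits, Wei and Luo (2018) obtain the variance of the best arm using a learning rate tuned with that variance. Our Theorem 4.4, a relative of the Pareto frontier of Lattimore (2015), shows that such tuning is unavoidable on finite sets.

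Untuned bounds are known when the variance is tied to the mean, as in logistic bandits (Abeille et al., 2021). They are also known when the noise is assumed to vanish near the optimum (Lumbreras and Tomamichel, 2024). We assume no relation between $\theta^\star$ and $\Sigma$ beyond bounded rewards.

**Scaled actions.** Safe linear bandit algorithms mix exploratory actions with a given safe action (Khezeli and Bitar, 2020). Van der Hoeven et al. (2020) scale actions toward the origin to adapt to a known norm of the comparator. In our problem both the anchor and the norm have to be learned.

## 2 Preliminaries

**Learning model.** In each round $t=1,\dots,T$, where $T\ge2$:

- The environment reveals a nonempty compact set $\mathcal A_t\subset\mathbb R^d$, which may depend on the past.
- The learner selects $a_t\in\mathcal A_t$.
- A vector $\theta_t\sim\nu$ is drawn independently of everything so far, and the learner observes $X_t=a_t^\top\theta_t$.

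The distribution $\nu$ is unknown, with mean $\theta^\star$ and covariance $\Sigma$. As in Ezer et al. (2026), $|a^\top\theta|\le1$ for all available $a$ and all $\theta$ in the support of $\nu$. The regret is
$$\mathcal R_T=\sum_{t=1}^T(a_t^\star-a_t)^\top\theta^\star,\qquad a_t^\star\in\arg\max_{a\in\mathcal A_t}a^\top\theta^\star .$$

For changing sets we also assume $\|a\|_2\le1$ and $\|\theta\|_2\le B$ for a known $B\ge1$, which enters only logarithmically. For a fixed set, John's theorem gives this with $B=\sqrt d$ after a linear change of coordinates in its span.

**Notations.** Let $\|a\|_S=\sqrt{a^\top Sa}$, so that $\sigma(a)=\|a\|_\Sigma\le1$. Let $\phi(a)=\mathrm{vec}(aa^\top)\in\mathbb R^{d^2}$. For a fixed set, $\Delta(a)=(a^\star-a)^\top\theta^\star$, and for a polytope we take $a^\star$ to be a vertex. We write $\mathbb E_t$ for the expectation given everything that precedes the draw of $\theta_t$. All selections are made measurably. The notation $\widetilde O$ hides powers of $\log(dTB/\delta)$, where $\delta\in(0,1)$ is the confidence parameter.

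**Optimal design.** The following estimation routine is standard. Its proof, in Appendix B, uses the exchange argument for D-optimal designs (see Madan et al., 2019).

**Lemma 2.1.** *Let $U$ be a finite set whose features $\psi(v)$, $v\in U$, span a space of dimension at most $m$. Suppose that for each $v\in U$ we can draw independent samples with mean $\psi(v)^\top z$, variance at most $s^2$, and deviation from the mean at most $R$. For every $n\ge2m$ there is a procedure, $\mathrm{Est}$, that draws $n$ samples and returns estimates $\hat y(v)$ with the following property. For any $\Gamma>0$, with probability at least $1-2|U|e^{-\Gamma}$,*
$$|\hat y(v)-\psi(v)^\top z|\le2s\sqrt{m\Gamma/n}+2Rm\Gamma/n\qquad\text{for all }v\in U.$$

## 3 Algorithms and Proof Sketches

The first algorithm handles arbitrary changing convex sets. The second has a sharper dependence on the dimension for a fixed polytope. Complete proofs are in Appendices A and B.

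### 3.1 DOVE

DOVE keeps confidence sets for $\theta^\star$ and $\Sigma$. From them it computes an index $I_t(a)$, which measures how much a play of $a$ would reveal about either one. It then considers optimistic actions under increasing penalties on the standard deviation. Two consecutive penalty levels give an explorer and an anchor, and DOVE plays a point between them.

---

**Algorithm 1: DOVE (Diluted Optimism with Variance Estimates)**

Set $L=\log(4T^2B^4/\delta)$ and $M=d\sqrt L$. In round $t$:

1. **Regress.** Compute
$$V_t=B^{-2}I+\sum_{s<t}\frac{a_sa_s^\top}{p_s},\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}\frac{a_sX_s}{p_s},$$
$$W_t=B^{-4}I+\sum_{s<t}\frac{\phi(a_s)\phi(a_s)^\top}{q_s},\qquad \hat z_t=W_t^{-1}\sum_{s<t}\frac{\phi(a_s)Y_s}{q_s}.$$
Define the widths $w_t(a)=5\sqrt{dL}\,\|a\|_{V_t^{-1}}$ and $g_t(a)=13dL\,\|\phi(a)\|_{W_t^{-1}}$.

2. **Bound the variances.** Let
$$\mathcal S_t=\{S\succeq0:\ \|\mathrm{vec}(S)-\hat z_t\|_{W_t}\le13dL,\ \ \|a\|_S\le1\text{ for all }a\in\mathcal A_t\},$$
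replaced by $\{0\}$ if it is empty. Let $\underline\sigma_t(a)$ and $\overline\sigma_t(a)$ be the minimum and maximum of $\|a\|_S$ over $S\in\mathcal S_t$.

3. **Define the index.** With $p_t(a)=\overline\sigma_t(a)^2+w_t(a)+w_t(a)^2+1/T$, let
$$I_t(a)=\max\left\{\frac1{\sqrt T},\ \frac{w_t(a)}{\sqrt{p_t(a)}},\ \frac{\overline\sigma_t(a)-2\underline\sigma_t(a)}{M}\right\}.$$

4. **Choose the penalty.** For $\lambda>0$, let
$$x_t(\lambda)\in\arg\max_{a\in\mathcal A_t}\big\{a^\top\hat\theta_t+w_t(a)-32\lambda\,\underline\sigma_t(a)\big\}.$$
Let $\lambda_t$ be the smallest $\lambda\in\{4^j/\sqrt T:j=0,1,\dots\}$ with $I_t(x_t(\lambda))\le\lambda$.

5. **Dilute.** Play a point $a_t$ on the segment from $x_t(\lambda_t)$ to $x_t(\lambda_t/4)$ such that $\lambda_t/4\le I_t(a_t)\le\lambda_t$.

6. **Record.** Set $p_t=p_t(a_t)$, $q_t=4p_t+g_t(a_t)+g_t(a_t)^2$ and $Y_t=(X_t-m_t)^2$, where $m_t$ is $a_t^\top\hat\theta_t$ clipped to $[-1,1]$.

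---

The index is continuous and takes values in $[T^{-1/2},1]$ on $\mathcal A_t$. Hence $\lambda_t$ exists and $I_t(x_t(\lambda_t/4))>\lambda_t/4$. The point in step 5 exists by the intermediate value theorem, and it is available by convexity.

**Theorem 3.1.** *Suppose that every $\mathcal A_t$ is convex. With probability at least $1-2\delta$, DOVE satisfies, simultaneously for all sequences $u_t\in\mathcal A_t$,*
$$\sum_{t=1}^T\big[(u_t-a_t)^\top\theta^\star\big]_+=O\Bigg(dL\sqrt{\sum_{t=1}^T\sigma^2(u_t)}+d^3L^{5/2}\Bigg).$$
*In particular, $\mathcal R_T=\widetilde O\big(d\sqrt{\sum_t\sigma^2(a_t^\star)}+d^3\big)$.*

**Corollary 3.2.** *On any fixed compact convex set, with probability at least $1-2\delta$,*
$$\mathcal R_T\le\min_{u\in\mathcal A}\Big\{T\Delta(u)+\widetilde O\big(d\,\sigma(u)\sqrt T+d^3\big)\Big\}.$$

For example, the total shortfall of DOVE against any riskless strategy is polylogarithmic in $T$, while its worst-case regret remains $\widetilde O(d\sqrt T+d^3)$.

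#### 3.1.1 Analysis and proof sketch

The first two lemmas concern only the estimators, and they hold for any rule of choosing actions.

**Lemma 3.3.** *With probability at least $1-2\delta$, for all $t\le T$, we have $\Sigma\in\mathcal S_t$ and $|a^\top(\hat\theta_t-\theta^\star)|\le w_t(a)$ for all $a$.*

**Lemma 3.4.** *On every trajectory, $\sum_{t=1}^TI_t(a_t)^2=O(d^2L^2)$.*

The usual analysis of optimism bounds the regret of a round by $2w_t(a_t)$, which is roughly $I_t(a_t)\sigma(a_t)$. Our main step replaces $\sigma(a_t)$ by the standard deviation of the comparator.

**Lemma 3.5.** *On the event of Lemma 3.3, for every $t$ and every $u\in\mathcal A_t$,*
$$(u-a_t)^\top\theta^\star\le32\lambda_t\big(\sigma(u)+M\lambda_t\big).$$

To see why, suppose that $\Sigma$ is known. Penalized optimism shows that $x=x_t(\lambda)$ loses at most
$$32\lambda\sigma(u)+\big[2w_t(x)-32\lambda\sigma(x)\big]$$
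against $u$. The bracket is nonpositive when $w_t(x)/\sigma(x)$ is at most of order $\lambda$. To sum the first term using Lemma 3.4, we need the same ratio to be at least of order $\lambda$.

Since $x_t(\lambda)$ can jump as $\lambda$ varies, there may be no penalty that meets both requirements. At a jump, the anchor meets the first and the explorer meets the second. Both $w_t$ and $\sigma$ obey the triangle inequality, and this lets a point between the two actions meet both. Theorem 3.1 then follows from $\lambda_t\le4I_t(a_t)$ and the Cauchy–Schwarz inequality.

### 3.2 PACE

Now let $\mathcal A$ be a fixed polytope with vertex set $\mathcal V$, where $|\mathcal V|\le K$ and $K\ge d$. Like the VASE algorithm of Ezer et al. (2026), PACE eliminates actions in phases. Each surviving vertex carries a *label*, which is an upper bound on its standard deviation. A vertex whose label exceeds that of the anchor is explored in diluted form.

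---

**Algorithm 2: PACE (Pessimistically Anchored Convex Elimination)**

Set $\Gamma=\log(2KT/\delta)$, and let $H$ be the least power of two with $H\ge\sqrt{D/d}$. Put
$$\varepsilon_\ell=2^{-\ell},\qquad f_\ell=\min\{1,H\varepsilon_\ell\},\qquad n_\ell=\lceil1024\,d\Gamma/\varepsilon_\ell^2\rceil.$$
Start with $U_1=\mathcal V$, labels $s_0\equiv1$, and any anchor $b_0\in\mathcal V$. In phase $\ell=1,2,\dots$, until the rounds run out:

1. **Refine the labels.** Set $s_\ell=s_{\ell-1}$. If $f_\ell<f_{\ell-1}$, run $\mathrm{Est}$ with $n_\ell$ samples and features $\phi(v)$ on the vertices of $U_\ell$ with label $f_{\ell-1}$, if there are any. A sample at $v$ is $(X-X')^2/2$, from two plays of $v$. Lower $s_\ell(v)$ to $f_\ell$ if the estimate is at most $3f_\ell^2/4$.

2. **Estimate the means.** Let $b=b_{\ell-1}$. For each label value $s$ present in $U_\ell$, put $\gamma=\min\{1,s_\ell(b)/s\}$. Run $\mathrm{Est}$ with $n_\ell$ samples and features $v$ on the vertices with that label. A sample at $v$ is $(X-(1-\gamma)X')/\gamma$, where $X$ comes from playing $(1-\gamma)b+\gamma v$ and $X'$ from playing $b$. Call the estimates $\hat\mu_\ell(v)$.

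3. **Choose the anchor.** Let $b_\ell\in\arg\max_{v\in U_\ell}\{\hat\mu_\ell(v)-2\varepsilon_\ell s_\ell(v)\}$.

4. **Eliminate.** Let $U_{\ell+1}=\{v\in U_\ell:\hat\mu_\ell(v)+\varepsilon_\ell s_\ell(v)\ge\hat\mu_\ell(b_\ell)-\varepsilon_\ell s_\ell(b_\ell)\}$.

If $\Sigma$ is known, take $H=1$ and use the true variances in step 1.

---

**Theorem 3.6.** *Let $G$ be the maximum of $\sigma_\star(\sigma_\star+\sigma(v))/\Delta(v)$ over suboptimal vertices $v$. With probability at least $1-\delta$, PACE has regret*
$$O\Big(\min\big\{\sigma_\star\sqrt{dT\Gamma},\ d\Gamma G\big\}\log T+\sqrt{dD}\,\Gamma\log^2T\Big).$$
*If $\Sigma$ is known, $\sqrt{dD}$ is replaced by $d$.*

In the gap-dependent bound, a noisy vertex contributes $\sigma_\star\sigma(v)/\Delta(v)$ in place of the familiar $\sigma^2(v)/\Delta(v)$.

#### 3.2.1 Analysis and proof sketch

Phase $\ell$ estimates the mean of each vertex $v$ to accuracy $\varepsilon_\ell s_\ell(v)$. The anchor is chosen with a penalty of twice this error, which gives
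$$\Delta(b_\ell)+\varepsilon_\ell s_\ell(b_\ell)\le3\varepsilon_\ell s_\ell(a^\star).$$
So the anchor is nearly optimal, and its label is at most three times that of $a^\star$.

A surviving vertex $v$ has gap $O(\varepsilon_\ell(s_\ell(v)+s_\ell(a^\star)))$. Dilution reduces the cost of exploring it to $O(\varepsilon_\ell s_\ell(a^\star))$.

The variance regression has dimension $D$, whereas the mean regression has dimension $d$. With the same number of samples, it resolves standard deviations only down to $\sqrt{D/d}\,\varepsilon_\ell$. This is the source of the additive term.

## 4 Lower Bounds

All proofs are in Appendix C. The first bound adapts the argument of Auer et al. (2002) and shows that our leading terms are necessary.

**Theorem 4.1.** *Let $d=mk$ with $k\ge2$, let $T\ge dm$, and let $0<\sigma\le(8\log(16T))^{-1/2}$. Let $\mathcal A$ be the product of $m$ probability simplices with $k$ vertices each. For every algorithm there is a distribution with $\sigma_{\max}\le\sigma$ and $\mathbb E\mathcal R_T\ge\sigma\sqrt{dmT}/16$.*

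Here $m=\log K/\log k$. The choice $m=1$ gives $\Omega(\sigma\sqrt{dT})$, and the choice $k=2$ gives $\Omega(\sigma d\sqrt T)$.

The next bound shows the cost of not knowing the covariance.

**Theorem 4.2.** *Let $K\ge d\ge256$ and $T\ge D$. There is a polytope in $\mathbb R^d$ with at most $K$ vertices such that, for every algorithm, some distribution has $\sigma_\star=0$ and $\mathbb E\mathcal R_T=\Omega(\sqrt{dD/\log d})$.*

The construction hides one riskless vertex among about $D$ nearly orthogonal ones, and gives it an advantage of about $\sqrt{d/D}$. Finding it takes order $D$ rounds, whether the learner looks at means or at variances. Combining the two lower bounds with Theorem 3.6 at $\delta=1/T$ gives the minimax rate.

**Corollary 4.3.** *Let $K\ge d\ge256$, $T\ge D$ and $\sigma\in[0,1]$. On the hardest polytope with at most $K$ vertices, the minimax expected regret over distributions with $\sigma_\star\le\sigma$ is*
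$$\sigma\sqrt{dT}+\sqrt{d\min\{K,d^2\}},$$
*up to factors polylogarithmic in $K$ and $T$. PACE attains this rate for all $\sigma$ simultaneously.*

Finally, we show that both ingredients of dilution are needed.

**Theorem 4.4.** *Let $\mathcal A$ be any finite set whose span has dimension at least two. Given an algorithm, let $R_1$ be its worst-case expected regret, and let $R_0$ be its worst-case expected regret over distributions with $\sigma_\star=0$. Then $(1+R_0)(1+R_1)\ge c_{\mathcal A}T$, where $c_{\mathcal A}>0$ depends only on $\mathcal A$.*

Thus a guarantee of the form $F\cdot(1+\sigma_\star\sqrt T)$ forces $F=\Omega(T^{1/4})$ on finite sets. The same limit applies to every algorithm that plays only the vertices of a polytope.

**Theorem 4.5.** *Fix $\alpha\in[1/2,1)$. Let $\mathcal A=[0,1]$ and $X_t=a_t\theta^\star+a_t^\alpha\zeta_t$, with i.i.d. standard Gaussian $\zeta_t$, so that $\sigma(a)=a^\alpha$. If an algorithm has $\mathbb E\mathcal R_T\le F\cdot(1+\sigma_\star\sqrt T)$ for all $\theta^\star\in[-1,1]$, where $F>0$, then $F\ge T^{(1-\alpha)/2}/23$.*

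Parameter noise corresponds to the boundary case $\alpha=1$.

## 5 Discussion

On convex action sets, the $\sqrt T$ term of the regret can be charged entirely to the noise of the optimal action. The noise of the other actions, and the need to learn the covariance, affect only a term that is polylogarithmic in $T$.

We determined that term for polytopes with polynomially many vertices. For general changing convex sets, our bounds leave its dependence on the dimension between $d^{3/2}$ and $d^3$. Step 4 of DOVE is a nonconvex problem, so an efficient algorithm for general convex sets is also open. Finally, we do not know whether Theorem 3.1 extends to covariances that are unknown and change arbitrarily over time.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Abeille, M., Faury, L., and Calauzènes, C. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
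- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Bhat, A., Luo, H., and Saha, A. One good source is all you need: Near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.
- Calderbank, A. R., Cameron, P. J., Kantor, W. M., and Seidel, J. J. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc., 1997.
- Chen, L., Luo, H., and Wei, C.-Y. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- Ezer, D., Peled-Cohen, A., and Mansour, Y. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.
- Khezeli, K. and Bitar, E. Safe linear stochastic bandits. AAAI, 2020.
- Lattimore, T. The Pareto regret frontier for bandits. NeurIPS, 2015.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
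- Lumbreras, J. and Tomamichel, M. Linear bandits with polylogarithmic minimax regret. COLT, 2024.
- Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. COLT, 2019.
- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- van der Hoeven, D., Cutkosky, A., and Luo, H. Comparator-adaptive convex bandits. NeurIPS, 2020.
- Wei, C.-Y. and Luo, H. More adaptive algorithms for adversarial bandits. COLT, 2018.
- Zhao, H., He, J., Zhou, D., Zhang, T., and Gu, Q. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. COLT, 2023.
- Zhao, H., Jin, T., Wang, W., Tan, V. Y. F., Xu, P., and Gu, Q. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.
- Zhou, D. and Gu, Q. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.
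- Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
- Ziemann, I. A vector Bernstein inequality for self-normalized martingales. TMLR, 2025.

## A Regret Bound Proof for DOVE

### A.1 Notations

We abbreviate $w_t=w_t(a_t)$ and $g_t=g_t(a_t)$. Note that $L\ge1$, $M\ge1$, $\|\theta^\star\|_2\le B$ and $\|\Sigma\|_F\le\operatorname{tr}\Sigma\le B^2$.

### A.2 Proof

We begin with a self-normalized inequality. Its proof is the method of mixtures with a uniform measure on an ellipsoid, an idea also used by Ziemann (2025).

**Lemma A.1.** *Let $x_t\in\mathbb R^n$ be predictable, and let $\eta_t$ be adapted with $\mathbb E_t\eta_t=0$ and $\mathbb E_t\eta_t^2\le1$. Let $Q_t=Q_1+\sum_{s<t}x_sx_s^\top$ for a fixed $Q_1\succ0$. Suppose that a constant $\beta>0$ satisfies, almost surely,*
$$\beta|\eta_t|\,\|x_t\|_{Q_t^{-1}}\le1\ \ \text{for all }t\le T,\qquad \log\frac1\delta+n\log2+\frac12\log\frac{\det Q_{T+1}}{\det Q_1}\le\beta^2 .$$
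*Then with probability at least $1-\delta$, we have $\|\sum_{s<t}x_s\eta_s\|_{Q_t^{-1}}\le4\beta$ for all $t\le T$.*

*Proof.* Let $Z_t=\sum_{s<t}x_s\eta_s$, let $E_t=\{y:\|y\|_{Q_t}\le\beta\}$, and define
$$N_t(y)=\mathbf 1\{y\in E_t\}\exp\Big(y^\top Z_t-\sum_{s<t}(y^\top x_s)^2\Big).$$
For $y\in E_t$ we have $|y^\top x_t\eta_t|\le1$. Since $e^r\le1+r+r^2$ for $|r|\le1$, and $E_{t+1}\subseteq E_t$, the process $N_t(y)$ is a nonnegative supermartingale. So is its average $\bar N_t$ over $y$ uniform in $E_1$, and $\bar N_1=1$. By Ville's inequality, with probability at least $1-\delta$ we have $\bar N_t\le1/\delta$ for all $t$.

If $Z_t\ne0$, let $y_0=\frac\beta2Q_t^{-1}Z_t/\|Z_t\|_{Q_t^{-1}}$. The set $y_0+\frac12E_t$ lies in $E_t$, and on it $\sum_{s<t}(y^\top x_s)^2\le\beta^2$. Restricting the average to this set and applying Jensen's inequality gives
$$\frac1\delta\ge2^{-n}\sqrt{\frac{\det Q_1}{\det Q_t}}\ \exp\Big(\frac\beta2\|Z_t\|_{Q_t^{-1}}-\beta^2\Big).$$
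Hence $\frac\beta2\|Z_t\|_{Q_t^{-1}}\le2\beta^2$. ∎

**Lemma A.2.** *On every trajectory, $\sum_tw_t^2/p_t\le50d^2L^2$ and $\sum_tg_t^2/q_t\le338d^4L^3$.*

*Proof.* Let $(Q_t,x_t,n)$ be either $(V_t,\,a_t/\sqrt{p_t},\,d)$ or $(W_t,\,\phi(a_t)/\sqrt{q_t},\,d^2)$. Since $p_t,q_t\ge1/T$, we have $\|x_t\|_2^2\le T$, and so
$$\log\frac{\det Q_{T+1}}{\det Q_1}\le n\log(2T^2B^4)\le nL.\tag{1}$$
In the two cases, $\|x_t\|^2_{Q_t^{-1}}$ equals $w_t^2/(25dLp_t)$ and $g_t^2/(169d^2L^2q_t)$. Both are at most $1$. Using $r\le2\log(1+r)$ on $[0,1]$ and $\det Q_{t+1}=(1+\|x_t\|^2_{Q_t^{-1}})\det Q_t$, we get $\sum_t\|x_t\|^2_{Q_t^{-1}}\le2nL$. Both claims follow. ∎

**Proof of Lemma 3.3.** Let $\mathcal E_t$ be the event that
$$\|\hat\theta_t-\theta^\star\|_{V_t}\le5\sqrt{dL}\qquad\text{and}\qquad\|\hat z_t-\mathrm{vec}(\Sigma)\|_{W_t}\le13dL.$$
It is determined before $\theta_t$ is drawn, and it implies the claims of the lemma for round $t$.

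Put $\rho_t=(m_t-a_t^\top\theta^\star)^2$, so that $\mathbb E_tY_t=\sigma^2(a_t)+\rho_t$. Since $Y_t\in[0,4]$, on $\mathcal E_t$ we have
$$\rho_t\le\min\{4,w_t^2\},\qquad\sigma^2(a_t)+\rho_t\le p_t,\qquad\mathbb E_tY_t^2\le4p_t\le q_t .$$

We apply Lemma A.1 twice, with
$$x_t=\frac{a_t}{\sqrt{p_t}},\qquad\eta_t=\mathbf 1_{\mathcal E_t}\frac{X_t-a_t^\top\theta^\star}{\sqrt{p_t}},\qquad\beta=\sqrt{dL},$$
and with
$$x'_t=\frac{\phi(a_t)}{\sqrt{q_t}},\qquad\eta'_t=\mathbf 1_{\mathcal E_t}\frac{Y_t-\mathbb E_tY_t}{\sqrt{q_t}},\qquad\beta'=d\sqrt L.$$
The conditional variances are at most $1$. The first condition of Lemma A.1 holds because $2w_t/(5p_t)\le1$ and $4g_t/(13q_t)\le1$. The second follows from the first inequality in (1). Thus both conclusions hold with probability at least $1-2\delta$.

On this event we prove $\mathcal E_t$ by induction. If $\mathcal E_s$ holds for all $s<t$, then
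$$V_t(\hat\theta_t-\theta^\star)=\sum_{s<t}x_s\eta_s-B^{-2}\theta^\star .$$
Hence $\|\hat\theta_t-\theta^\star\|_{V_t}\le4\sqrt{dL}+1\le5\sqrt{dL}$. Similarly,
$$W_t(\hat z_t-\mathrm{vec}(\Sigma))=\sum_{s<t}x'_s\eta'_s+\sum_{s<t}x'_s\frac{\rho_s}{\sqrt{q_s}}-B^{-4}\mathrm{vec}(\Sigma).$$
Since $\sum_{s<t}x'_sx_s'^\top\preceq W_t$, the squared $W_t^{-1}$-norm of the middle term is at most
$$\sum_{s<t}\frac{\rho_s^2}{q_s}\le\sum_{s<t}\frac{4w_s^2}{4p_s}\le50d^2L^2.$$
Therefore $\|\hat z_t-\mathrm{vec}(\Sigma)\|_{W_t}\le4d\sqrt L+\sqrt{50}\,dL+1\le13dL$. ∎

**Proof of Lemma 3.4.** Let $\xi_t=[\overline\sigma_t(a_t)-2\underline\sigma_t(a_t)]_+$. We claim that
$$\xi_t^2\le\frac1T+4\frac{w_t^2}{p_t}+148\frac{g_t^2}{q_t}.\tag{2}$$
Assume $\xi_t>0$ and put $r=\overline\sigma_t(a_t)^2$, so that $\xi_t^2\le r\le1$. By the definition of $\mathcal S_t$,
$$2g_t\ge\overline\sigma_t(a_t)^2-\underline\sigma_t(a_t)^2\ge3r/4,$$
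so $g_t\ge r/3$. There are three cases.

- If $r\le1/T$, then (2) is immediate.
- If $1/T<r\le w_t$, then $p_t\le3w_t+w_t^2$. Hence $w_t^2/p_t\ge w_t/(3+w_t)\ge r/4$.
- If $r>\max\{1/T,w_t\}$, then $p_t\le4r$. Hence $q_t/g_t^2\le16r/g_t^2+1/g_t+1\le148/r$.

This proves (2), and Lemma A.2 gives $\sum_t\xi_t^2=O(d^4L^3)$. Since $M^2=d^2L$,
$$\sum_tI_t(a_t)^2\le1+\sum_t\frac{w_t^2}{p_t}+\frac1{M^2}\sum_t\xi_t^2=O(d^2L^2).\qquad∎$$

**Proof of Lemma 3.5.** We drop the index $t$ and write $\lambda=\lambda_t$. If $\lambda>1/2$, the claim holds because its left side is at most $2$. So assume $\lambda\le1/2$.

*Step 1: actions with a small index.* We show that every $y\in\mathcal A$ with $I(y)\le\lambda$ satisfies
$$\overline\sigma(y)\le2\underline\sigma(y)+M\lambda,\qquad w(y)\le4\lambda\big(\underline\sigma(y)+M\lambda\big).\tag{3}$$
The first inequality is part of the definition of $I$. That definition also gives $w(y)\le\lambda\sqrt{p(y)}$ and $1/T\le\lambda^2$. Therefore
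$$p(y)\le\overline\sigma(y)^2+\Big(\lambda^2+\frac{p(y)}4\Big)+\frac{p(y)}4+\lambda^2 .$$
Rearranging gives $\sqrt{p(y)}\le2(\overline\sigma(y)+\lambda)\le4(\underline\sigma(y)+M\lambda)$, which proves the second inequality.

*Step 2: penalized optimism.* For any $\kappa>0$, Lemma 3.3 and the definition of $x(\kappa)$ give
$$u^\top\theta^\star-32\kappa\sigma(u)\le u^\top\hat\theta+w(u)-32\kappa\underline\sigma(u)\le x(\kappa)^\top\theta^\star+2w(x(\kappa))-32\kappa\underline\sigma(x(\kappa)).$$
Let $b=x(\lambda)$ and $v=x(\lambda/4)$, and write the played action as $a=(1-\gamma)b+\gamma v$. Averaging the inequalities for $\kappa=\lambda$ and $\kappa=\lambda/4$ with weights $1-\gamma$ and $\gamma$,
$$(u-a)^\top\theta^\star\le32\lambda\sigma(u)+(1-\gamma)\big[2w(b)-32\lambda\underline\sigma(b)\big]+\gamma\big[2w(v)-8\lambda\underline\sigma(v)\big].\tag{4}$$

*Step 3: removing the explorer.* Since $w$ is a norm,
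$$\gamma w(v)\le w(a)+(1-\gamma)w(b).$$
Let $S\in\mathcal S$ attain $\underline\sigma(v)$. The triangle inequality for $\|\cdot\|_S$ gives
$$\underline\sigma(a)\le\|a\|_S\le(1-\gamma)\overline\sigma(b)+\gamma\underline\sigma(v).$$
Substituting both bounds into (4),
$$(u-a)^\top\theta^\star\le32\lambda\sigma(u)+\big[2w(a)-8\lambda\underline\sigma(a)\big]+(1-\gamma)\big[4w(b)+8\lambda\overline\sigma(b)-32\lambda\underline\sigma(b)\big].$$
Both $a$ and $b$ have index at most $\lambda$. By (3), the first bracket is at most $8M\lambda^2$ and the second is at most $24M\lambda^2$. ∎

**Proof of Theorem 3.1.** Since $\lambda_t\le4I_t(a_t)$, Lemma 3.4 gives $\sum_t\lambda_t^2=O(d^2L^2)$. On the event of Lemma 3.3, Lemma 3.5 and the Cauchy–Schwarz inequality give
$$\sum_t\big[(u_t-a_t)^\top\theta^\star\big]_+\le32\sqrt{\sum_t\lambda_t^2}\sqrt{\sum_t\sigma^2(u_t)}+32d\sqrt L\sum_t\lambda_t^2 .$$
This is the claimed bound. Corollary 3.2 follows by taking $u_t=u$ for all $t$. ∎

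## B Regret Bound Proof for PACE

**Proof of Lemma 2.1.** Work in the span of the features, which has dimension $k\le m$. The case $k=0$ is trivial. Choose $v_1,\dots,v_n\in U$, with repetitions allowed, to maximize $\det Q$, where $Q=\sum_i\psi(v_i)\psi(v_i)^\top$. Draw one sample at each $v_i$ and use least squares.

Write $\tau(v,v')=\psi(v)^\top Q^{-1}\psi(v')$. Replacing $v_i$ by $v$ cannot increase the determinant, so
$$(1+\tau(v,v))(1-\tau(v_i,v_i))+\tau(v,v_i)^2\le1.$$
Sum over $i$, using $\sum_i\tau(v_i,v_i)=k$ and $\sum_i\tau(v,v_i)^2=\tau(v,v)$. This gives $\tau(v,v)\le k/(n-k+1)\le2m/n$, and hence $|\tau(v,v_i)|\le2m/n$.

The error at $v$ is the sum of the centered samples with coefficients $\tau(v,v_i)$. Its variance is at most $2ms^2/n$, and each term is bounded by $2mR/n$. By Bernstein's inequality, its absolute value is at most $\sqrt{4ms^2\Gamma/n}+4mR\Gamma/(3n)$ with probability at least $1-2e^{-\Gamma}$. A union bound over $U$ finishes the proof. ∎

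**Lemma B.1.** *With probability at least $1-\delta$, the following hold in every phase $\ell$ for all $v\in U_\ell$, once the corresponding step is complete:*
$$\max\{\sigma(v),f_\ell\}\le s_\ell(v)\le\max\{3\sigma(v),f_\ell\},\tag{5}$$
$$|\hat\mu_\ell(v)-v^\top\theta^\star|\le\varepsilon_\ell s_\ell(v).\tag{6}$$

*Proof.* There are at most $T$ calls to $\mathrm{Est}$, and each uses fresh rounds. We check that the hypotheses of Lemma 2.1 hold for a call whenever all earlier calls met their error bounds. Each call then fails with conditional probability at most $2Ke^{-\Gamma}=\delta/T$.

*Labels.* Inequality (5) holds for $\ell=0$, and it persists when $f_\ell=f_{\ell-1}$. Otherwise $f_{\ell-1}=2f_\ell$ and $f_\ell=H\varepsilon_\ell$, so $n_\ell\ge1024D\Gamma/f_\ell^2\ge2D$.

The features $\phi(v)$ span at most $D$ dimensions. A sample in step 1 lies in $[0,2]$ and has mean $\sigma^2(v)\le4f_\ell^2$, so its variance is at most $8f_\ell^2$. The estimation error is therefore at most
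$$\Big(\frac{2\sqrt8}{32}+\frac4{1024}\Big)f_\ell^2\le\frac{f_\ell^2}4.$$
If the label of $v$ is lowered, then $\sigma(v)\le f_\ell$. If $v$ is tested and its label is kept, then $\sigma^2(v)\ge f_\ell^2/2$, so $2f_\ell\le3\sigma(v)$. An untested vertex already has a label of at most $3\sigma(v)$. This proves (5). With known covariance the error is zero, and the same conclusion holds.

*Means.* The anchor $b=b_{\ell-1}$ belongs to $U_\ell$, because step 4 never removes it. A sample in step 2 has mean $v^\top\theta^\star$. If $\gamma=1$, its variance is at most $s^2$. Otherwise $\sigma(b)\le s_\ell(b)=\gamma s$, and its variance is at most
$$\frac{(\sigma(b)+\gamma\sigma(v))^2+\sigma(b)^2}{\gamma^2}\le5s^2.$$
All labels are at least $f_\ell\ge\varepsilon_\ell$, so the sample deviates from its mean by at most $4/\gamma\le4s/\varepsilon_\ell$. The estimation error is therefore at most $(2\sqrt5/32+8/1024)\,\varepsilon_\ell s\le\varepsilon_\ell s$. ∎

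**Lemma B.2.** *On the event of Lemma B.1, every action played in phase $\ell$ has gap at most $90\varepsilon_\ell(\sigma_\star+H\varepsilon_\ell)$.*

*Proof.* The claim is trivial for the first phase, since gaps are at most $2$. Consider a completed phase $\ell$. By (6), $a^\star$ is never eliminated. Write $s^\star=s_\ell(a^\star)$. The choice of the anchor gives
$$\hat\mu_\ell(b_\ell)-2\varepsilon_\ell s_\ell(b_\ell)\ge\hat\mu_\ell(a^\star)-2\varepsilon_\ell s^\star\ge(a^\star)^\top\theta^\star-3\varepsilon_\ell s^\star.$$
Combining this with (6), first for $b_\ell$ and then for any $v\in U_{\ell+1}$,
$$\Delta(b_\ell)+\varepsilon_\ell s_\ell(b_\ell)\le3\varepsilon_\ell s^\star,\qquad\Delta(v)\le2\varepsilon_\ell s_\ell(v)+3\varepsilon_\ell s^\star.\tag{7}$$

Now consider the actions of phase $\ell+1$. The anchor has gap at most $3\varepsilon_\ell s^\star$. A vertex tested in step 1 has $s_\ell(v)=f_\ell\le s^\star$, so its gap is at most $5\varepsilon_\ell s^\star$.

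For a mixture in step 2, labels decrease by at most a factor of two per phase. Hence
$$\gamma s_\ell(v)\le2\gamma s_{\ell+1}(v)\le2s_{\ell+1}(b_\ell)\le2s_\ell(b_\ell)\le6s^\star.$$
By (7), the gap of the mixture is at most $3\varepsilon_\ell s^\star+2\varepsilon_\ell\gamma s_\ell(v)\le15\varepsilon_\ell s^\star$. The claim follows from $s^\star\le3\sigma_\star+H\varepsilon_\ell$ and $\varepsilon_\ell=2\varepsilon_{\ell+1}$. ∎

**Proof of Theorem 3.6.** Let $N_\ell$ be the number of rounds in phase $\ell$. A complete phase has at least $4^\ell$ rounds, so there are $O(\log T)$ phases. Phase $\ell$ has at most $\ell+1$ label values, so $N_\ell\le2(\ell+2)n_\ell$. Thus
$$N_\ell\varepsilon_\ell^2=O(d\Gamma\log T).\tag{8}$$
By Lemma B.2 and the Cauchy–Schwarz inequality,
$$\mathcal R_T\le90\sigma_\star\sqrt{T\sum_\ell N_\ell\varepsilon_\ell^2}+90H\sum_\ell N_\ell\varepsilon_\ell^2=O\big(\sigma_\star\sqrt{dT\Gamma}\log T+Hd\Gamma\log^2T\big).$$
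Here $Hd\le2\sqrt{dD}$, and $Hd=d$ when the covariance is known.

For the gap-dependent bound, let $k$ be the last completed phase that some suboptimal vertex $v$ survives. If there is none, only the first phase incurs regret, and it costs $O(d\Gamma)$. Otherwise no regret is incurred after phase $k+1$. By (5) and (7),
$$\Delta(v)\le9\varepsilon_k(\sigma(v)+\sigma_\star)+5H\varepsilon_k^2.$$
One of the two terms is at least $\Delta(v)/2$, so
$$\frac{\sigma_\star}{\varepsilon_k}\le18G+\sigma_\star\sqrt{\frac{10H}{\Delta(v)}}\le18G+\sqrt{10HG}=O(G+H).$$
By (8) and Lemma B.2, phase $\ell$ costs $O\big(d\Gamma(\sigma_\star/\varepsilon_\ell+H)\log T\big)$. Summing over $\ell\le k+1$ gives $O(d\Gamma G\log T+Hd\Gamma\log^2T)$. ∎

## C Lower Bounds

We use the chain rule for the KL divergence, and Pinsker's inequality in the form $|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for $f$ with values in $[0,1]$.

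**Proof of Theorem 4.1.** Index the coordinates by $(j,i)\in[m]\times[k]$, and put $\varepsilon=\frac\sigma2\sqrt{k/T}$. For hidden indices $i_1,\dots,i_m$, let
$$\theta_t=\varepsilon\sum_{j}e_{j,i_j}+\zeta_t\sum_ie_{1,i},\qquad\zeta_t\sim\mathcal N(0,\sigma^2).$$
Then $X_t=\varepsilon\sum_ja_{t,j,i_j}+\zeta_t$. With $\bar a=\frac1T\sum_ta_t$, the regret is $\varepsilon T\sum_j(1-\bar a_{j,i_j})$.

Fix $j$ and the other hidden indices. Let $P_i$ be the law of the interaction when $i_j=i$, and let $P_0$ be its law when the term $\varepsilon e_{j,i_j}$ is removed. Then
$$\mathrm{KL}(P_0\|P_i)=\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_0\sum_ta_{t,j,i}^2\le\frac k8\,\mathbb E_0\bar a_{j,i}.$$
By the inequalities of Pinsker and Jensen, $\frac1k\sum_i\mathbb E_i\bar a_{j,i}\le\frac1k+\frac14\le\frac34$.

To make the rewards bounded, condition each $\zeta_t$ on $|\zeta_t|\le1/2$. This preserves the mean and does not increase the variance. Since $m\varepsilon\le1/2$, the rewards now lie in $[-1,1]$. The law of the interaction changes by at most $2Te^{-1/(8\sigma^2)}\le1/8$ in total variation. The regret, averaged over the hidden indices, is therefore at least $m\varepsilon T/8=\sigma\sqrt{dmT}/16$. ∎

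**Proof of Theorem 4.2.** We use the following consequence of the construction of Kerdock codes (Calderbank et al., 1997). If $k\ge4$ is a power of $4$, then $\mathbb R^k$ has $k/2+1$ orthonormal bases such that $(v^\top v')^2=1/k$ whenever $v$ and $v'$ come from different bases.

Let $k$ be the largest power of $4$ with $k\le d$, and let $m=\min\{\lfloor K/k\rfloor,k/2\}$. Let $\mathcal V$ be the union of $m$ such bases, and let $\mathcal A=\mathrm{conv}(\mathcal V)\subset\mathbb R^k\subseteq\mathbb R^d$. The number of vertices $N=mk$ satisfies $D/32\le N\le D$, and it is divisible by $128$.

*Step 1: moments.* We claim that every unit vector $y\in\mathbb R^k$ satisfies
$$\sum_{v\in\mathcal V}(y^\top v)^2=m,\qquad\sum_{v\in\mathcal V}(y^\top v)^4\le2.\tag{9}$$
The identity is immediate. For the inequality, let $Q=yy^\top-I/k$. Let $Q_j=\sum_v((y^\top v)^2-1/k)\,vv^\top$, with the sum over basis $j$.

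The coefficients of each $Q_j$ sum to zero, so distinct $Q_j$ are orthogonal in the Frobenius inner product. Also $\langle Q,Q_j\rangle=\|Q_j\|_F^2$. By Bessel's inequality,
$$\sum_{v\in\mathcal V}(y^\top v)^4-\frac mk=\sum_j\|Q_j\|_F^2\le\|Q\|_F^2\le1,$$
which proves (9).

*Step 2: the instances.* Put $\varepsilon=m^{-1/2}$, $R=2\sqrt{\log N}$ and $n=N/128$. For $v\in\mathcal V$, let $P_v$ be the law of the first $n$ rounds when
$$\theta_t=\frac{\varepsilon v+\zeta_t}{1+R},\qquad\zeta_t\sim\mathcal N(0,I-vv^\top).$$
The unique optimal action is $v$, and $\sigma(v)=0$. Let $P_0$ be the corresponding law when $\theta_t\sim\mathcal N(0,(1+R)^{-2}I)$.

Let $c_{t,v}=a_t^\top v/\|a_t\|_2$, with $c_{t,v}=0$ if $a_t=0$. After rescaling, the reward of a nonzero action has law $\mathcal N(\varepsilon c_{t,v},1-c_{t,v}^2)$ under $P_v$ and $\mathcal N(0,1)$ under $P_0$. For $|c|\le1/2$, the bound $\log(1-c^2)\le-c^2$ gives
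$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\varepsilon c,1-c^2)\big)\le\frac{c^4+\varepsilon^2c^2}{2(1-c^2)}\le\frac23(c^4+\varepsilon^2c^2).\tag{10}$$

*Step 3: the optimal vertex is hard to find.* Let $F_v$ be the event that $|c_{t,v}|>1/2$ for some $t\le n$. By (9), at most $32$ vertices satisfy this in any one round. Hence $\frac1N\sum_vP_0(F_v)\le32n/N=1/4$.

Let $\tilde P_v$ be the law obtained by generating the reward as under $P_0$ in rounds with $|c_{t,v}|>1/2$, and as under $P_v$ in all other rounds. The processes $\tilde P_v$ and $P_v$ agree until the first such action has been chosen, so $\tilde P_v(F_v)=P_v(F_v)$. By (9) and (10),
$$\frac1N\sum_v\mathrm{KL}(P_0\|\tilde P_v)\le\frac{2n}{3N}(2+\varepsilon^2m)=\frac1{64}.$$
The inequalities of Pinsker and Jensen now give a vertex $v$ with $P_v(F_v)\le\frac14+\frac1{\sqrt{128}}<0.34$.

*Step 4: bounded rewards.* Condition each $\zeta_t$ on the symmetric event $\max_{v'\in\mathcal V}|\zeta_t^\top v'|\le R$. The mean is unchanged, $v$ remains riskless, and all rewards lie in $[-1,1]$. The law of the first $n$ rounds changes by at most $2nNe^{-R^2/2}=1/64$ in total variation.

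So $F_v$ fails with probability at least $1/2$. In that case $a_t^\top v\le1/2$ for all $t\le n$, and
$$\mathcal R_T\ge\frac{n\varepsilon}{2(1+R)}=\frac{\sqrt{kN}}{256(1+R)}=\Omega\Big(\sqrt{dD/\log d}\Big).\qquad∎$$

**Proof of Theorem 4.4.** The polytope $\mathrm{conv}(\mathcal A)$ has an edge $[b,v]$ with linearly independent endpoints. If the polytope is a segment, this follows from the assumption on the span. Otherwise, a nonzero vertex $b$ has two edges with linearly independent directions, and at most one of them is parallel to $b$.

Choose $\theta_0$ whose set of maximizers over the polytope is exactly this edge. Choose $z$ with $b^\top z=0<v^\top z$. Scale both so that $|a^\top\theta_0|\le1/2$ and $|a^\top z|\le1/2$ on $\mathcal A$. Let $\nu_\pm$ be the law of $\theta_0+Zz$, where $Z\in\{-1,1\}$ has mean $\pm\varepsilon$.

Since $\mathcal A$ is finite, there are $c_0>0$ and $\varepsilon_0\in(0,1/2]$ such that, for all $\varepsilon\le\varepsilon_0$:

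- under $\nu_-$, the riskless action $b$ is optimal and every other action has gap at least $c_0\varepsilon$;
- under $\nu_+$, action $b$ has gap at least $c_0\varepsilon$.

Let $r=1+R_0$, $c_1=\min\{\varepsilon_0,c_0/32\}$ and $\varepsilon=c_1/r$. If $r^2>c_0c_1T/4$, we are done, because $R_1\ge R_0$. Otherwise, let $N$ be the number of rounds with $a_t\ne b$. Then
$$\mathbb E_-N\le\frac r{c_0\varepsilon}\le\frac T4 .$$

Playing $b$ reveals nothing. Any other action reveals at most $Z$, whose two laws have divergence $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. The divergence between the two interactions is thus at most $4\varepsilon r/c_0\le1/8$. Pinsker's inequality gives $\mathbb E_+N\le T/2$. Hence $R_1\ge c_0\varepsilon T/2$, that is, $rR_1\ge c_0c_1T/2$. ∎

**Proof of Theorem 4.5.** Let $\varepsilon=16F/\sqrt T$. If $\varepsilon>1$, the claim is immediate. Otherwise, let $P_\pm$ be the laws of the interaction for $\theta^\star=\pm\varepsilon$, and let $\bar a=\frac1T\sum_ta_t$.

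Under $P_-$ we have $\sigma_\star=0$, so $\varepsilon T\,\mathbb E_-\bar a\le F$. This gives $\mathbb E_-\bar a\le1/(16\sqrt T)$. Under $P_+$ we have $\sigma_\star=1$, so $\varepsilon T(1-\mathbb E_+\bar a)\le2F\sqrt T$. This gives $\mathbb E_+\bar a\ge7/8$. By Pinsker's inequality, $\mathrm{KL}(P_-\|P_+)\ge1$.

On the other hand, $a\mapsto a^{2-2\alpha}$ is concave, so
$$\mathrm{KL}(P_-\|P_+)=2\varepsilon^2\,\mathbb E_-\sum_ta_t^{2-2\alpha}\le2\varepsilon^2T(\mathbb E_-\bar a)^{2-2\alpha}\le512F^2T^{\alpha-1}.$$
Hence $F\ge T^{(1-\alpha)/2}/\sqrt{512}\ge T^{(1-\alpha)/2}/23$. ∎
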